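# Compositional Generalization and Swing-by in Two-Layer ReLU Networks: Solving the SIM Task with Many Narrow Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) proposed the structured identity mapping (SIM) task as a model of how networks learn to compose concepts. Their theory covers linear networks, for which fitting the training clusters already forces the right answer on every composition. In this paper, we solve the learning dynamics of a bias-free two-layer ReLU network on this task, when the number $s$ of concepts is large, their signal strengths are comparable, and the clusters are narrow. Both layers follow gradient flow, from Gaussian input weights and zero output weights. On bounded time intervals, the weights stay close to an explicit formula built from two scalar differential equations, already at width proportional to $s$.

At a small, fixed initialization scale, a network trained only on single concepts approximately reproduces most of the $\binom sk$ compositions of $k$ concepts. This holds for $k$ up to a small fraction of $s$, with width a large multiple of $ks$ and cluster radius a small multiple of $1/k$. Concepts appear in order of signal strength. At a large scale, the network fits single concepts but shrinks compositions by an explicit factor. For noiseless clusters, width much larger than $s^2$ and small scale, we also find a deterministic swing-by. If the signals are continuously distributed in a narrow band, the relative test loss on the composition of all concepts falls almost to zero and then climbs back almost to one. The output later returns near the target in a time-averaged sense.

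## 1 Introduction

People who know a few concepts can handle combinations of them that they have never met. Conditional diffusion models acquire a similar ability, and they acquire it in a regular order (Okawa et al., 2023; Park et al., 2024). To explain this, Yang et al. (2025) introduced the SIM task. A network learns the identity map on one Gaussian cluster per concept and is tested on sums of cluster means. They found that stronger concepts are learned first. They also found a *swing-by*: the test output heads for the right answer, turns toward the strongest training cluster, and comes back later.

Their analysis concerns linear networks, and this leaves two questions open. The first is why a network should compose at all. A linear map that is correct on the cluster means is correct on their sums, whereas a ReLU network can fit the clusters and be wrong on the sums. The second is whether swing-by can be a systematic effect. In the linear theory it depends on favorable signs in the initialization, and it fades as the dimension grows. Yang et al. name ReLU networks, the kernel regime and failure modes as directions for future work.

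In this work, we answer both questions for bias-free two-layer ReLU networks with zero initial output weights. The main observation is that the problem becomes solvable when there are many concepts with narrow clusters and comparable signals. Our contributions are as follows.

- **An explicit solution with feature learning.** On bounded time intervals, the positive input weights are close to amplified, soft-thresholded copies of their initial values. All concepts follow one profile, each on its own clock. The error bound is non-asymptotic and needs only width proportional to $s$ (Theorem 3.1).
- **Compositional generalization, its order, and a failure mode.** With small initialization, concept $p$ appears at time about $\log(1/\gamma)/\mu_p^2$ in most compositions that use a small fraction of the concepts. Here $\gamma$ is the initialization scale and $\mu_p$ is the signal strength. With large initialization, these compositions are systematically shrunk (Theorem 4.1, Corollary 4.2).
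- **A deterministic swing-by of full amplitude.** For noiseless clusters, large width and small initialization, we compute the early output trajectory on the composition of all concepts. For a narrow, atomless signal distribution, the relative loss goes from $1$ to nearly $0$ and back to nearly $1$. The output averaged over a later window is again nearly correct (Theorem 4.3).

In summary, in this regime the initialization scale decides whether the network composes, and the nonnegativity of its features produces swing-by.

## 2 Preliminaries and Problem Setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The maps $z_+=\max(z,0)$ and $z_-=\max(-z,0)$ act entrywise. The vector $e_p$ is the $p$-th basis vector, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes constants that depend only on the signal bound $\kappa$ below and may change from line to line.

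### 2.1 Problem Setting

**Training Set.** There are $s$ concepts, with signal strengths $\mu_p\in[1,\kappa]$. For each $p$ we draw $n\ge1$ independent points from $\mathcal N(\mu_pe_p,\operatorname{diag}(\sigma)^2)$ in $\mathbb R^s$. We call $\nu=\sqrt s\max_p\sigma_p$ the cluster radius. We omit the optional cluster at the origin, and the non-informative coordinates, on which all data vanish. The columns of $X\in\mathbb R^{s\times sn}$ are the training points divided by $\sqrt n$.

**Model.** The network is $f(x)=V^\top(Ux)_+$, with $U,V\in\mathbb R^{m\times s}$. It starts from
$$U_{jp}(0)=\gamma g_{jp}/\sqrt m,\qquad V(0)=0,$$
where the $g_{jp}$ are independent standard Gaussians. We write $L=\log(1/\gamma)$.

**Loss function.** We use $\mathcal L=\frac12\|V^\top(UX)_+-X\|_F^2$. This is $s$ times the loss of Yang et al., which only rescales time. Put $H=(UX)_+$ and $R=X-V^\top H$. A *gradient flow* is an absolutely continuous curve such that, for almost every $t$,
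$$\dot V=HR^\top,\qquad \dot U=(\Sigma\odot VR)X^\top. \tag{2.1}$$
An entry of $\Sigma$ equals $1$ where $UX$ is positive, equals $0$ where $UX$ is negative, and is otherwise arbitrary in $[0,1]$. This includes all solutions of the Clarke subgradient flow. Our results hold simultaneously for all gradient flows. The network at time $t$ is $f_t$.

**Evaluation.** For nonempty $S\subseteq[s]$, the composition of the concepts in $S$ is $x_S=\sum_{p\in S}\mu_pe_p$. The main test point of Yang et al. is $\hat x=x_{[s]}$. We write $\operatorname{avg}_{|S|=k}$ for the uniform average over sets of size $k$.

## 3 A Two-Layer ReLU Model Theory

We first describe the mechanism informally and then state the result. All proofs are in the appendix.

### 3.1 The Evolution of the Weights

**Centering.** ReLU features are nonnegative, so the features of all concepts share a common mean. The loss has curvature of order $s$ in this direction. The output weights of each concept are therefore forced to average to almost zero over the neurons.

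**Growth and Suppression.** Once the mean is removed, the concepts decouple. An output weight grows if its feature is above average and falls otherwise. Negative output weights then push small positive input weights down to zero. The result is a rising threshold.

To make this precise, let $g\sim\mathcal N(0,1)$ and $\psi(z)=\mathbb E(g-z)_+$. The **threshold** $\theta$ is the solution of
$$\theta''+2\tanh(\tau)\,\theta'=\psi(\theta),\qquad\theta(0)=\theta'(0)=0. \tag{3.1}$$
The **profile** consists of the functions
$$h(\tau,g)=\cosh\tau\,(g-\theta(\tau))_+,\qquad u(\tau,g)=h(\tau,g)-g_-,\qquad b(\tau)=\mathbb E\,h(\tau,g),$$
$$v(\tau,g)=\int_0^\tau\big(h(r,g)-b(r)\big)\,dr,\qquad F(\tau)=\mathbb E\,[v(\tau,g)h(\tau,g)].$$
It has no parameters.

**Slow Down and Stop.** A concept moves along the profile at a speed proportional to its remaining error. The **clock** $\mathcal T$ and the **learning curve** $d$ are defined by
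$$\mathcal T'(r)=1-d(r),\qquad d(r)=\gamma^2F(\mathcal T(r)),\qquad\mathcal T(0)=0. \tag{3.2}$$
Put $\tau_p(t)=\mathcal T(\mu_p^2t)$. The predicted weights are
$$U^*_{jp}(t)=\frac{\gamma}{\sqrt m}\,u(\tau_p,g_{jp}),\qquad V^*_{jp}(t)=\frac\gamma{\sqrt m}\,v(\tau_p,g_{jp}).$$
With independent standard Gaussians $g_1,\dots,g_s$, the predicted output $y^S(t)$ at $x_S$ has coordinates
$$y^S_p(t)=\gamma^2\,\mathbb E\Big[v(\tau_p,g_p)\Big(\sum_{i\in S}\mu_i\,u(\tau_i,g_i)\Big)_+\Big]. \tag{3.3}$$

### 3.2 The Main Theorem

**Theorem 3.1.** *There is a constant $C_0=C_0(\kappa)$ with the following property. Let $\gamma,T>0$ and $\delta\in(0,1)$, and put*
$$\varepsilon=\frac1s+\frac sm+\nu,\qquad\Lambda=\frac{e^T(\gamma+\gamma^{-1})}{\delta}.$$
*Assume $\varepsilon\le\Lambda^{-C_0}$.*

*(a) With probability at least $1-\delta$, for all $t\le T$,*
$$\frac1s\Big(\|U-U^*\|_F^2+\|V-V^*\|_F^2\Big)\le\Lambda^{C}\varepsilon .$$

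*(b) For each fixed $t\le T$ and $k\in[s]$, with probability at least $1-2\delta$,*
$$\operatorname{avg}_{|S|=k}\frac{\|f_t(x_S)-y^S(t)\|^2}{\|x_S\|^2}\le\Lambda^{C}\big(\sqrt\varepsilon+k\varepsilon\big).$$

For small $\gamma$, learning takes time $O(L)$. On this time scale $\Lambda$ is polynomial in $1/\gamma$ and $1/\delta$. Width of order $s$ cannot be avoided, since the outputs lie in a subspace of dimension at most $m$.

## 4 Explaining Model Behavior

### 4.1 Generalization Is Controlled by Initialization Scale and Signal Strength

Since $\mathbb Ev=0$, we have $y^S_p=0$ for $p\notin S$. Thus the predicted output contains no concept that is absent from the input. For $p\in S$, define the **gain** $\Gamma_p^S=y_p^S/\mu_p$. Correct composition means that all gains equal $1$.

**Theorem 4.1.** *For every $\gamma>0$, the curve $d$ increases from $0$ to $1$, and $\Gamma_p^{\{p\}}(t)=d(\mu_p^2t)$.*

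*(a) Small initialization. Let $\gamma\le1/2$. For all $s$, all $S$, all $p\in S$ and all $t\ge0$,*
$$\big|\Gamma^S_p(t)-d(\mu_p^2t)\big|\le C\gamma L^2 .$$
*Moreover $|d(r)-\mathbb 1_{\{r\ge r_\gamma\}}|\le e^{-|r-r_\gamma|}$, where $r_\gamma=(1+o(1))L$ as $\gamma\to0$.*

*(b) Large initialization. Let $\varphi=\arcsin(\mu_p/\|x_S\|)$. Then*
$$\lim_{\gamma\to\infty}\lim_{t\to\infty}\Gamma_p^S(t)=\frac{\pi/2+\varphi-\tan(\varphi/2)}{\pi-1}.$$
*This is less than $1$ whenever $|S|\ge2$, and it tends to $\pi/(2\pi-2)\approx0.73$ as $|S|\to\infty$.*

Part (a) gives the order of generalization. Concept $p$ switches on within time $O(1)$ of $r_\gamma/\mu_p^2$, whichever other concepts accompany it. Theorem 3.1(b) transfers these statements to the trained network when $k\varepsilon$ is small.

**Corollary 4.2.** *Let $\gamma$ be sufficiently small in terms of $\kappa$, and let $T=3L$. There is $C_1=C_1(\kappa)$ such that, with $M=(\gamma\delta)^{-C_1}$, the conditions*
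$$s\ge Mk,\qquad m\ge Mks,\qquad\nu\le\frac1{Mk}$$
*imply that, with probability at least $1-2\delta$,*
$$\operatorname{avg}_{|S|=k}\frac{\|f_T(x_S)-x_S\|^2}{\|x_S\|^2}\le C\gamma^2L^4 .$$

For $k=\lfloor s/M\rfloor$, a network of width $O(s^2)$ that sees one example per concept is approximately correct on exponentially many unseen compositions.

### 4.2 Swing-by Dynamics and Non-monotonic Loss Curve

The common mean of the features contributes little to the output on a single concept. On $\hat x$, these $s$ contributions add up, and for small $\gamma$ they dominate the early dynamics.

Let $\mathcal P$ be a distribution of signal strengths on $[1,\kappa]$. Write $\langle\cdot\rangle$ for the average over $\mu\sim\mathcal P$, and $\mu_*$ for the largest point of its support. Define
$$Y_t(\mu)=\mu^2\,b(\mu^2t)\,\frac{\big\langle\mu\,(b(\mu^2t)-b(0))\big\rangle}{\big\langle\mu^2\,b(\mu^2t)^2\big\rangle}.$$
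The relative test loss is $\ell(t)=\|f_t(\hat x)-\hat x\|^2/\|\hat x\|^2$, so $\ell(0)=1$.

**Theorem 4.3.** *Let $\sigma=0$. Let $s\to\infty$ with $\gamma$ fixed and $m/s^2\to\infty$, and suppose the empirical distribution of the $\mu_p$ converges weakly to $\mathcal P$.*

*(a) For each $t>0$ there is $C_t$, depending only on $t$ and $\kappa$, such that for each $\gamma\le1$, with probability tending to one,*
$$\frac1s\sum_p\big(f_t(\hat x)_p-Y_t(\mu_p)\big)^2\le C_t\gamma^4,\qquad\frac1s\sum_p\|f_t(\mu_pe_p)\|^2\le C_t\gamma^4 .$$

*(b) For small $t>0$ we have $0<Y_t(\mu)<\mu$ on $[1,\kappa]$. As $t\to\infty$, $Y_t(\mu)\to\mu\,\mathbb 1_{\{\mu=\mu_*\}}$ in $L^2(\mathcal P)$.*

*(c) For every $\xi\in(0,1)$ there is $\kappa>1$ with the following property. If $\mathcal P$ has no atom at $\mu_*$, then there are times $0<t_1<t_2$ such that, for each sufficiently small $\gamma$, with probability tending to one,*
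$$\ell(t_1)\le\xi,\qquad\ell(t_2)\ge1-\xi,\qquad\|\bar f-\hat x\|^2\le\xi\|\hat x\|^2 .$$
*Here $\bar f$ is the average of $f_t(\hat x)$ over $t\in[1.001L,\,1.002L]$.*

The three legs of the swing-by have a common cause. At first, all concepts have similar mean features, so fitting the common mean moves the output toward $\hat x$. By part (a), this happens before the individual concepts are learned. Next, the mean features of the strongest concepts outgrow the others, and the output turns toward those concepts. Finally, all clocks stop at the same point of the profile, and the mean features become equal again.

**Remark on the Role of the Nonlinearity.** The effect disappears if the ReLU is removed. When $m/s\to\infty$, the matrix $U(0)$ is $o(1)$-close in operator norm to $\gamma Q$, for some $Q$ with orthonormal columns. The linear flow is locally Lipschitz in operator norm, with dimension-free constants. Started from $(\gamma Q,0)$, it has diagonal $V^\top U$ with entries increasing to $1$, as in Saxe et al. (2014). Its limiting test loss is therefore monotone.

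**Remark on Early Alignment.** Yang et al. suggest approaching ReLU networks through the alignment of neurons to fixed directions. Our regime works differently. In $U^*$, a typical neuron stays active on a fraction $\mathbb P(g>\theta(\mathcal T(\infty)))$ of all concepts, and different neurons use independent sets of concepts.

## 5 Conclusion

We solved the dynamics of a bias-free two-layer ReLU network on the SIM task with many narrow clusters. The solution shows that gradient flow composes concepts from small initialization and shrinks compositions from large initialization. It also gives a mechanism for swing-by that survives in high dimension. Limitations and open questions are collected in Appendix E.

## A Related Work

**Compositional Generalization.** The task, the ordering by signal strength and the swing-by phenomenon are due to Yang et al. (2025), who also observed the ordering in ReLU experiments. Rydel (2026) studies the timing of compositional inference in deep linear networks. Lippl and Stachenfeld (2024) characterize compositional generalization for fixed kernels and find that additive predictions can be shrunk. Theorem 4.1(b) is an instance of that effect, reached here as the lazy limit (Chizat et al., 2019) of a solution valid at every fixed scale.

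**Learning Dynamics of ReLU Networks.** Exact learning curves for linear networks go back to Saxe et al. (2014). For ReLU networks on orthogonal or nearly orthogonal inputs, the closest works are Boursier et al. (2022), Dana et al. (2025) and Town et al. (2026). They treat scalar outputs, and they use the fact, also used below, that negative preactivations are frozen on orthogonal data. Min et al. (2025) treat several outputs for classification with negatively correlated classes, under additional conditions on the initialization. Nguyen (2021) solves weight-tied autoencoders on a single Gaussian. In our setting, the numbers of outputs and clusters grow together, and we track the network away from its training data.

Comparing neurons with independent copies of a limiting particle is the standard coupling of mean-field theory (Sznitman, 1991; Mei et al., 2018). Here it must cope with a discontinuous vector field and with curvature of order $s$. Early fitting of a constant mode is studied by Rubruck et al. (2024). In Theorem 4.3 the shared mode itself changes as features are learned, which causes the reversal.

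## B Proofs and Calculations

### B.1 The Profile and the Clock

**Lemma B.1 (Properties of the Profile).**

1. *The threshold increases strictly to infinity, and $\psi(\theta)\ge\mathbb P(g>\theta+1)\ge C^{-1}(1+\tau)^{-2}$.*
2. *We have $\mathbb Ev=0$, $v\le h$, and $|u|,|v|\le e^\tau(|g|+1)$. For each $g$, $\partial_\tau u=v\mathbb 1_{\{u>0\}}$ for all but at most one $\tau$.*
3. *For $\tau>0$ we have $0<b'\le b$. Also $\tau^{-1}\log b\to1$.*
4. *We have $F'\ge\max(1/4,\sqrt2F)$, $\mathbb Ev^2\le\sqrt2F$ and $F\le e^{2\tau}$. Also $\tau^{-1}\log F\to2$.*

*Proof.* (1) Since $\psi$ is Lipschitz, (3.1) has a unique global solution. It satisfies
$$\theta'(\tau)=\frac1{\cosh^2\tau}\int_0^\tau\cosh^2r\;\psi(\theta(r))\,dr.$$
As $\int_0^\tau\cosh^2r\,dr\le\cosh^2\tau$, we get $0<\theta'\le\psi(0)<1/2$ for $\tau>0$. If $\theta$ were bounded, the formula would give $\liminf\theta'>0$, a contradiction.

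Fix $\tau$ and put $z=\sqrt{2\log(1+\tau)}$, so that $\psi(z)\le1/(1+\tau)$. If $\theta(r_0)=z$ for some $r_0<\tau$, the formula gives
$$\theta'(r)\le2e^{-2(r-r_0)}+1/(1+\tau)\qquad(r\ge r_0).$$
Hence $\theta(\tau)\le z+2$ in all cases. Finally, $\mathbb P(g>z+3)\ge C^{-1}e^{-z^2}$.

(2) The mean and the size bounds follow from the definitions. If $g\ge\theta(\tau)$, then $h(r,g)=\cosh r\,(g-\theta(r))$ on $[0,\tau]$. On this interval (3.1) says that $\partial_r^2h=h-b$, and $\partial_rh=0$ at $r=0$. Therefore $\partial_rh=v$ there, and
$$v=\sinh\tau\,(g-\theta)-\theta'\cosh\tau\le h .$$
If $g<\theta(\tau)$, then $u$ is locally constant in $\tau$. Since $v$ is nondecreasing in $g$, we also have $v\le-\theta'\cosh\tau\le0=h$.

(3) By (2), $b'=\mathbb E[v\mathbb 1_{\{u>0\}}]=-\mathbb E[v\mathbb 1_{\{u\le0\}}]$, which lies in $(0,b]$. The limit follows from $b=\cosh\tau\,\psi(\theta)$ and (1).

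(4) Let $\alpha=\mathbb P(g>\theta)\le1/2$. Cauchy–Schwarz gives $b^2\le\alpha\mathbb Eh^2$ and $F^2\le\mathbb Eh^2\cdot\mathbb E[v^2\mathbb 1_{\{u>0\}}]$. Hence
$$F'=\operatorname{Var}h+\mathbb E[v^2\mathbb 1_{\{u>0\}}]\ge(1-\alpha)\mathbb Eh^2+\mathbb E[v^2\mathbb 1_{\{u>0\}}]\ge2\sqrt{1-\alpha}\,|F| .$$
In particular $F\ge0$. Also $(\mathbb Eh^2)'=(\mathbb Ev^2)'=2F$. It follows that $\mathbb Eh^2\ge1/2$, that $F'\ge1/4$, and that $\mathbb Ev^2=2\int_0^\tau F\le\sqrt2F$. Finally $F\le\mathbb Eh^2\le e^{2\tau}$, and $\alpha\to0$ gives the limit. ∎

**Lemma B.2 (Sharp Transition).** *The clock is concave and increases to the solution $\tau_\infty$ of $\gamma^2F(\tau_\infty)=1$. We have $\mathcal T(r)\le r$ and $d(r)\le\gamma^2e^{2r}$. If $r_\gamma$ is defined by $d(r_\gamma)=1/2$, then*
$$|d(r)-\mathbb 1_{\{r\ge r_\gamma\}}|\le e^{-|r-r_\gamma|}\ \text{ for all } r,\qquad\tau_\infty-\mathcal T(r)\le e^{-(r-r_\gamma)}\ \text{ for }r\ge r_\gamma.$$
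*As $\gamma\to0$, both $r_\gamma$ and $\tau_\infty$ equal $(1+o(1))L$.*

*Proof.* The first claims follow from (3.2) and Lemma B.1(4). Since $d'=\gamma^2F'(1-d)\ge d(1-d)$, the function $\log(d/(1-d))$ has slope at least $1$. This gives the first displayed bound. Integrating $\mathcal T'=1-d$ gives the second bound, and also $|\tau_\infty-r_\gamma|\le1$. Finally, $\log F(\tau_\infty)=2L$. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.2

The statements about $d$ follow from Lemma B.2 and (3.3). Write $u_i=u(\tau_i,g_i)$ and $v_p=v(\tau_p,g_p)$.

**Part (a).** We may assume $|S|\ge2$. Put $Z=\sum_{i\in S\setminus\{p\}}(\mu_i/\mu_p)u_i$. Since $v_p$ is centered and independent of $Z$,
$$\Gamma_p^S=\gamma^2\,\mathbb E\big[v_p\big((u_p+Z)_+-Z_+\big)\big]. \tag{B.1}$$
We have $|(u+Z)_+-u_+-Z_+|\le u_-+Z_-$, and $\gamma^2\mathbb Ev_p^2\le\sqrt2$. Hence
$$|\Gamma_p^S-d(\mu_p^2t)|\le2\gamma\,(1+\mathbb EZ_-). \tag{B.2}$$
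Let $\Theta=\theta(\tau_\infty)$ and $P=1/\mathbb P(g>\Theta+1)$. By Lemmas B.1 and B.2, $P\le CL^2$.

Suppose first that $\cosh\tau_i\ge P$ for all $i$. Then
$$u_i\ge w_i:=P\,\mathbb 1_{\{g_i>\Theta+1\}}-(g_i)_-,\qquad \mathbb Ew_i\ge\tfrac12,\qquad\mathbb Ew_i^2\le2P.$$
Let $W\le Z$ be the sum obtained by replacing each $u_i$ by $w_i$. The pointwise inequality $W_-\le(W-\mathbb EW)^2/(4\mathbb EW)$ gives $\mathbb EZ_-\le\kappa P$. Now (B.2) proves the claim.

Otherwise some $\tau_i$ is at most $\log(2P)$. Concavity of the clock then gives $\tau_p\le\kappa^2\log(2P)$. By (B.1), both $|\Gamma_p^S|$ and $d(\mu_p^2t)$ are at most
$$\gamma^2\mathbb E|v_pu_p|\le C\gamma^2(2P)^{2\kappa^2}\le C\gamma .$$

**Part (b).** As $t\to\infty$, every $\tau_i$ tends to $\tau_\infty$, and $\gamma^2=1/F(\tau_\infty)$. As $\gamma\to\infty$, $\tau_\infty\le4\gamma^{-2}$ tends to $0$. Then $u\to g$ and $v/\tau_\infty\to g_+-\mathbb Eg_+$ in $L^2$. So the gain tends to
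$$\frac{\operatorname{Cov}(g_+,g'_+)}{\sin\varphi\,\operatorname{Var}(g_+)},$$
where $g,g'$ are standard Gaussians with correlation $\sin\varphi$. The arc-cosine formula of Cho and Saul (2009) states that
$$2\pi\,\mathbb E[g_+g'_+]=\cos\varphi+(\pi/2+\varphi)\sin\varphi .$$
Together with $(\mathbb Eg_+)^2=1/(2\pi)$, this gives the stated expression. It is strictly increasing on $[0,\pi/2]$ and equals $1$ at $\pi/2$. ∎

**Corollary 4.2.** For small $\gamma$ we have $r_\gamma\le2L$, so $1-d(\mu_p^2T)\le\gamma$. Theorem 4.1(a) then gives $\|y^S(T)-x_S\|\le C\gamma L^2\|x_S\|$. Also $\Lambda\le2\gamma^{-4}/\delta$ and $k\varepsilon\le3/M$. For large $C_1$, Theorem 3.1(b) applies and its bound is at most $\gamma^2$. ∎

## C Theoretical Analysis of the Two-Layer ReLU Model

We work under the assumptions of Theorem 3.1. None of the constants $C$ depends on $C_0$, which is chosen last.

### C.1 The Comparison Trajectory

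Write $X=X_0+\Xi$, where $X_0$ is obtained by replacing each training point by its cluster mean. Put
$$A=X_0X_0^\top=\operatorname{diag}(\mu_p^2),\quad D=\operatorname{diag}(d(\mu_p^2t)),\quad\beta_p=\gamma b(\tau_p),\quad\iota=\mathbf 1/\sqrt m\in\mathbb R^m .$$
Define matrices $N$ and $N_0$, each with independent centered entries, by
$$U^*_+=\iota\beta^\top+N,\qquad U(0)_-=\iota\beta(0)^\top+N_0 .$$
Set $\eta^*=X_0^\top\beta$, $R^*=(I-D)X_0$, and
$$H^*=(U^*X_0)_+=U^*_+X_0=\iota\eta^{*\top}+NX_0 .$$
Let $\Sigma^*$ be the indicator matrix of $U^*X_0>0$. Lemma B.1(2) and (3.2) give, for almost every $t$,
$$\dot U^*=(\Sigma^*\odot V^*R^*)X_0^\top,\qquad\dot V^*=NX_0R^{*\top},\qquad V^*R^*\le H^*\ \text{entrywise}. \tag{C.1}$$

The equation for $V^*$ omits the common mean of the features. We account for it by a rank-one correction:
$$q=R^*\eta^*/\|\eta^*\|^2,\qquad V^\circ=V^*+\iota q^\top,\qquad R^\circ=R^*-q\eta^{*\top}.$$
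Thus $R^\circ$ is $R^*$ times the orthogonal projection onto the complement of $\eta^*$. In particular $R^\circ\eta^*=0$, $\|R^\circ\|\le\kappa$ and $\|R^*-R^\circ\|_F\le\kappa$. Direct substitution gives the defects
$$\begin{aligned}
B_0&:=X-V^{\circ\top}H^*-R^\circ=\Xi-(V^{*\top}U^*_+-D)X_0-q\iota^\top NX_0,\\
B_1&:=\dot V^\circ-H^*R^{\circ\top}=NX_0(R^*-R^\circ)^\top+\iota\dot q^\top,\\
B_2&:=V^\circ R^\circ-V^*R^*=V^*(R^\circ-R^*)+\iota q^\top R^\circ .
\end{aligned}$$
We collect them, with the noise terms, in
$$\zeta=\sum_{i=0}^2\|B_i\|_F+\|U^*\Xi\|_F+\|\Xi\|\,\|V^*R^*\|_F+\big(\|U^*\Xi\|_F\|V^*R^*\|_F\big)^{1/2}.$$
Let $\zeta_0=s^{-1/2}+s/\sqrt m+\sqrt{\nu s}$, and note that $\zeta_0\le3\sqrt{s\varepsilon}$.

**Lemma C.1 (Upper Bounded Defects).** *With probability at least $1-\delta$, for all $t\le T$,*
$$\|\Xi\|\le3\nu,\qquad\|q\|\le\Lambda^Cs^{-1/2},\qquad\|V^*\|,\|V^\circ\|\le2,$$
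$$\|N\|+\|N_0\|+\|V^*\|+\zeta\le C\gamma e^{\kappa^2t}+\Lambda^C\zeta_0 .$$

*Proof.* We use two standard facts (Vershynin, 2012, Corollary 5.35 and Remark 5.40).

- An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+r$ with probability at least $1-2e^{-r^2/2}$.
- For $m\ge s$ i.i.d. vectors in $\mathbb R^{2s}$ of subgaussian norm at most $\lambda$, the empirical second moment matrix has expected operator-norm error at most $C\lambda^2\sqrt{s/m}$.

The first fact gives $\|\Xi\|\le3\nu$ outside an event of probability $2e^{-s/2}\le\delta/2$.

Let $Y$ be one of $N,N_0,V^*$. The rows of $\sqrt m\,[Y,\dot Y]$ are i.i.d., and each consists of $s$ independent centered pairs. By Lemma B.1(2), their subgaussian norm is at most $\Lambda^C$. The second fact therefore bounds $Y^\top Y-\mathbb EY^\top Y$ at time $0$, and also bounds its time derivative. Integrating in time gives
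$$\mathbb E\sup_{t\le T}\|Y^\top Y-\mathbb EY^\top Y\|\le\Lambda^C\sqrt{s/m}.$$

Next, $V^{*\top}U^*_+-D$ vanishes at time $0$. Each entry of its derivative is an average of $m$ i.i.d. centered variables of variance at most $\Lambda^C$. Hence
$$\mathbb E\sup_{t\le T}\|V^{*\top}U^*_+-D\|_F\le\Lambda^Cs/\sqrt m .$$
Lemma B.1(2) also gives $\mathbb E\sup_{t\le T}(\|U^*\|_F+\|V^*\|_F)\le\Lambda^C\sqrt s$. Since $\Lambda\ge2/\delta$, Markov's inequality turns these three estimates into bounds that hold together with probability $1-\delta/2$, after increasing $C$.

The matrices $\mathbb EY^\top Y$ are diagonal, with entries at most $2\gamma^2e^{2\kappa^2t}$. For $Y=V^*$, the entries are also at most $\sqrt2$, by Lemma B.1(4). Using $\sqrt{x^2+y}\le x+y/x$ gives the claimed bounds on $\|Y\|$.

Finally, $q=(I-D)A\beta/(\beta^\top A\beta)$ and $\beta_p\ge\gamma\psi(0)$, so $\|q\|+\|\dot q\|\le\Lambda^Cs^{-1/2}$. Substitute these bounds and $\|\Xi\|_F\le3\nu\sqrt s$ into the definition of $\zeta$. ∎

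From now on we work on this event, and put $\bar\kappa=\kappa+3\nu\ge\|X\|$.

### C.2 Stability of the Comparison Trajectory

We first record a bound that holds along every gradient flow.

**Lemma C.2 (Upper Bounded Output Weights).** *We have $\frac d{dt}V^\top V\preceq XX^\top-RR^\top$. Consequently,*
$$V(t)^\top V(t)+\int_0^tRR^\top\,dr\preceq\bar\kappa^2t\,I .$$

*Proof.* Since $V^\top H=X-R$, the derivative equals
$$(X-R)R^\top+R(X-R)^\top=XX^\top-RR^\top-(X-R)(X-R)^\top.\qquad∎$$

The next lemma is the main step. Put $a=\|U-U^*\|_F$ and $c=\|V-V^\circ\|_F$. In Appendix D it matters that the rate $3.7$ below is smaller than $4$.

**Lemma C.3 (Stability).** *Let $K(t)$ be a positive nondecreasing step function with $\|V^\circ\|\le K\le2$. Let $\mathcal I(t)=\bar\kappa^2\int_0^t(3.7+3K^2)\,dr$. Then for $t\le T$,*
$$a^2+c^2\le e^{\mathcal I(t)}\Big(\|q(0)\|^2+C\int_0^te^{-\mathcal I(r)}\zeta(r)^2\,dr\Big).$$

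*Proof.* Write
$$\Delta_U=U-U^*,\quad\Delta_V=V-V^\circ,\quad\Delta_H=H-H^*,\quad\Delta_R=R-R^\circ,\quad\rho=\|\Delta_R\|_F .$$
Let $\Delta_Z=UX-U^*X_0=\Delta_UX+U^*\Xi$. Then
$$\|\Delta_H\|_F\le\|\Delta_Z\|_F\le\bar\kappa a+\zeta. \tag{C.2}$$

*Step 1: output weights.* The definitions of $B_0$ and $B_1$ give
$$\dot\Delta_V=H\Delta_R^\top+\Delta_HR^{\circ\top}-B_1,\qquad\Delta_V^\top H=-\Delta_R+\big(B_0-V^{\circ\top}\Delta_H\big).$$
The last bracket has Frobenius norm at most $K\bar\kappa a+3\zeta$. Hence
$$\langle\Delta_V,H\Delta_R^\top\rangle=\langle\Delta_V^\top H,\Delta_R\rangle\le-\tfrac12\rho^2+K^2\bar\kappa^2a^2+9\zeta^2 .$$
Notice that $\|H\|$, which is of order $\sqrt s$, does not appear. We obtain
$$\tfrac12\tfrac d{dt}c^2\le-\tfrac12\rho^2+\bar\kappa^2(K^2a^2+ac)+C\zeta(c+\zeta). \tag{C.3}$$

*Step 2: gates.* Let $z,z^*,\varsigma,\varsigma^*,w$ be corresponding entries of $UX$, $U^*X_0$, $\Sigma$, $\Sigma^*$ and $V^*R^*$. Convexity of the ReLU gives $(z-z^*)(\varsigma-\varsigma^*)\ge0$, and (C.1) gives $w\le z^*_+$. Therefore
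$$(z-z^*)(\varsigma-\varsigma^*)\,w\le(z-z^*)(\varsigma-\varsigma^*)\,z^*_+\le(z-z^*)^2 .$$
The last step holds because the middle expression vanishes unless $z\le0<z^*$. By (2.1) and (C.1),
$$\begin{aligned}\tfrac12\tfrac d{dt}a^2={}&\langle\Delta_UX,\Sigma\odot(VR-V^*R^*)\rangle+\langle\Delta_Z-U^*\Xi,(\Sigma-\Sigma^*)\odot V^*R^*\rangle\\&+\langle\Delta_U\Xi,\Sigma^*\odot V^*R^*\rangle .\end{aligned}$$
The entrywise inequality, (C.2) and the definition of $\zeta$ now give
$$\tfrac12\tfrac d{dt}a^2\le\bar\kappa a\,\|VR-V^\circ R^\circ\|_F+\bar\kappa^2a^2+C\zeta(a+\zeta). \tag{C.4}$$

*Step 3: large singular values.* Let $V_1$ be obtained from $V$ by clipping its singular values at $K$, and let $V_2=V-V_1$. The matrix $V_1$ is the Frobenius projection of $V$ onto the convex set $\{\|\cdot\|\le K\}$, which contains $V^\circ$. Hence $c_1=\|V_1-V^\circ\|_F$ and $c_2=\|V_2\|_F$ satisfy $c_1^2+c_2^2\le c^2$. With $\omega=\|V_2R\|_F$,
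$$\|VR-V^\circ R^\circ\|_F=\|V_2R+V_1\Delta_R+(V_1-V^\circ)R^\circ\|_F\le\omega+K\rho+\bar\kappa c_1. \tag{C.5}$$

To control $\omega$, define
$$\chi(\lambda)=\int_0^\lambda(\sqrt r-K)_+^2\,dr,\qquad\Psi=\operatorname{tr}\chi(V^\top V)\ge0 .$$
Then $\chi'(V^\top V)=V_2^\top V_2$. On intervals where $K$ is constant, Lemma C.2 gives
$$\dot\Psi\le\|V_2X\|_F^2-\|V_2R\|_F^2\le\bar\kappa^2c_2^2-\omega^2. \tag{C.6}$$
When $K$ jumps up, $\Psi$ can only decrease.

*Step 4: summation.* Let $\mathcal E=a^2+c^2+2\Psi$. Combine (C.3)–(C.6) with
$$\bar\kappa a\omega-\omega^2\le\tfrac14\bar\kappa^2a^2,\qquad\bar\kappa Ka\rho-\tfrac12\rho^2\le\tfrac12\bar\kappa^2K^2a^2,\qquad ac_1\le\tfrac14a^2+c_1^2 .$$
This yields
$$\tfrac12\dot{\mathcal E}\le\bar\kappa^2\big(\tfrac32a^2+ac+c^2+\tfrac32K^2a^2\big)+C\zeta(a+c+\zeta).$$
Since $0.31\cdot0.81>1/4$, we have $\frac32a^2+ac+c^2\le1.81(a^2+c^2)$. Applying Young's inequality to the last term gives
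$$\dot{\mathcal E}\le\bar\kappa^2(3.7+3K^2)\,\mathcal E+C\zeta^2 .$$
As $\mathcal E(0)=\|q(0)\|^2$, Grönwall's inequality finishes the proof. ∎

### C.3 Proof of Theorem 3.1

**Part (a).** Lemma C.1 gives $\zeta^2+\|q\|^2\le\Lambda^Cs\varepsilon$. Apply Lemma C.3 with $K=2$, and use $\|V^\circ-V^*\|_F=\|q\|$.

**The mean mode.** Put
$$\bar v=V^\top\iota,\qquad\eta=H^\top\iota,\qquad\tilde H=(I-\iota\iota^\top)H,\qquad J=\|H-\iota\eta^{*\top}\| .$$
By (C.2),
$$\|\tilde H\|\le J,\qquad\|\eta-\eta^*\|\le J,\qquad J\le\kappa\|N\|+\bar\kappa a+\zeta\le\Lambda^C\sqrt{s\varepsilon}. \tag{C.7}$$
Since $\|\eta^*\|\ge\gamma\psi(0)\sqrt s$, for large $C_0$ we have $\|\eta\|\ge\gamma\sqrt s/4$. From (2.1) and $H=\iota\eta^\top+\tilde H$,
$$\dot{\bar v}=R\eta=-\|\eta\|^2(\bar v-\hat q),\qquad\hat q=(X-V^\top\tilde H)\,\eta/\|\eta\|^2. \tag{C.8}$$
As $\bar v(0)=0$, the norm of $\bar v$ is at most the largest past norm of $\hat q$. Lemma C.2 and (C.7) thus give $\|\bar v\|\le\Lambda^C\sqrt\varepsilon$.

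**Part (b).** Write $(U^*x_S)_+=\lambda_S\iota+w_S$, where $\lambda_S\le\Lambda^Ck$ is deterministic and $w_S$ has i.i.d. centered entries. Then
$$f_t(x_S)-y^S=V^\top\big[(Ux_S)_+-(U^*x_S)_+\big]+\lambda_S\bar v+\big[V^{*\top}w_S-y^S\big]+(V-V^*)^\top w_S .$$
We bound the average over $|S|=k$ of the squared norm of each term.

For the first term, Cauchy–Schwarz gives $\operatorname{avg}\|(U-U^*)x_S\|^2\le\kappa^2k^2a^2/s$. With Lemma C.2, its contribution is at most $\Lambda^Ck^2\varepsilon$. The bound on $\bar v$ gives the same estimate for the second term.

Each entry of $\sqrt m\,w_S$ is a centered $1$-Lipschitz function of a sum of $k$ independent variables. Its fourth moment is therefore at most $\Lambda^Ck^2$. Since $\mathbb E[V^{*\top}w_S]=y^S$, the third term has expected squared norm at most $\Lambda^Cks/m$.

For the fourth term, let $Q=\operatorname{avg}w_Sw_S^\top$. The contribution is
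$$\operatorname{tr}\big((V-V^*)(V-V^*)^\top Q\big)\le\|V-V^*\|\,\|V-V^*\|_F\,\|Q\|_F\le\Lambda^C\sqrt{s\varepsilon}\,\|Q\|_F .$$
Consider corresponding entries of $\sqrt m\,w_S$ and $\sqrt m\,w_{S'}$. Given the partial sum over $S\cap S'$, they are independent, and their conditional means are $1$-Lipschitz functions of that sum. Their covariance is thus at most $\Lambda^C|S\cap S'|$ in absolute value. It follows that
$$\mathbb E\|Q\|_F^2=\operatorname{avg}_{S,S'}\mathbb E\langle w_S,w_{S'}\rangle^2\le\Lambda^C\Big(\operatorname{avg}_{S,S'}|S\cap S'|^2+\frac{k^2}m\Big)\le\Lambda^C\Big(\frac{k^2}s+\frac{k^4}{s^2}\Big).$$

Apply Markov's inequality to the third term and to $\|Q\|_F^2$. Both depend only on the initialization. Outside a further event of probability $\delta$, the four contributions total at most $\Lambda^C(k\sqrt\varepsilon+k^2\varepsilon)$. Dividing by $\|x_S\|^2\ge k$ completes the proof. ∎

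## D Theoretical Analysis of the Swing-by

We now prove Theorem 4.3. Since $\sigma=0$, we can average the gates of identical training points and assume $n=1$. Then $X=X_0=\operatorname{diag}(\mu_p)$ and $\hat x=X\mathbf 1$.

Fix $\gamma$ and $T$. Both $\varepsilon$ and $\zeta_0$ tend to $0$, so we can let $\delta\to0$ slowly in Appendix C. With probability tending to one, Lemmas C.1 and C.3 give, for all $t\le T$,
$$\|N\|+\|N_0\|+\|V^\circ\|+\zeta\le C\gamma e^{\kappa^2t},\qquad a+c+J\le C\gamma e^{\mathcal I(t)/2}. \tag{D.1}$$
We work on this event and take $s$ large.

### D.1 The Approach and the Turn

**Part (a).** Take $T=t$ and $K=2$. By (D.1), the quantities $\|V\|$, $a$ and $J$ are at most $C_t\gamma$ on $[0,t]$. We have
$$U\hat x=\lambda\iota+(N-N_0+U-U^*)\hat x,\qquad\lambda=(\beta-\beta(0))^\top\hat x\in[0,C_t\gamma s].$$
The ReLU is $1$-Lipschitz and fixes $\lambda\iota$. Hence
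$$\|f_t(\hat x)-\lambda\bar v\|\le C_t\gamma^2\sqrt s .$$

Let $q_0=X\eta^*/\|\eta^*\|^2=A\beta/(\beta^\top A\beta)$. By (C.7) and (C.8), on $[0,t]$,
$$\|\hat q-q_0\|\le C_t\big(\gamma s^{-1/2}+(\gamma s)^{-1}\big).$$
Since $0\le b'\le b$, we also have $\|q_0\|+\|\dot q_0\|\le C/(\gamma\sqrt s)$. The relaxation rate in (C.8) is at least $\gamma^2s/16$. Therefore
$$\|\bar v(t)-q_0(t)\|\le e^{-\gamma^2st/16}\|q_0(0)\|+\sup\|\hat q-q_0\|+\frac{16\sup\|\dot q_0\|}{\gamma^2s}\le\frac{C_t\gamma}{\sqrt s}.$$
It follows that $\|f_t(\hat x)-\lambda q_0\|\le C_t\gamma^2\sqrt s$. The $p$-th entry of $\lambda q_0$ is
$$\mu_p^2\,b(\tau_p)\,\frac{\sum_i\mu_i(b(\tau_i)-b(0))}{\sum_i\mu_i^2\,b(\tau_i)^2}.$$
By Lemma B.2, $|\tau_i-\mu_i^2t|\le C_t\gamma^2$. Weak convergence of the signal distribution now gives the first estimate.

For the second estimate, the columns of $V^\top H=\bar v\eta^\top+V^\top\tilde H$ are the vectors $f_t(\mu_pe_p)$. This matrix has Frobenius norm at most $C_t+C_t\gamma^2\sqrt s$.

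**Part (b).** Since $b$ is strictly increasing, $Y_t>0$ for $t>0$. Also $Y_t\to0$ uniformly as $t\to0$. This proves the first claim.

By Lemma B.1(3), $b(\mu^2t)/b(\mu'^2t)\to0$ as $t\to\infty$ whenever $\mu<\mu'$. If $\mathcal P$ has an atom at $\mu_*$, divide each $b$ in the formula for $Y_t$ by $b(\mu_*^2t)$. Dominated convergence gives the limit.

If there is no such atom, write $b_t=b(\mu^2t)$ and note that $\langle Y_t^2\rangle\le C\langle b_t\rangle^2/\langle b_t^2\rangle$. For $0<\mu'<\mu_*$, Cauchy–Schwarz gives
$$\frac{\langle b_t\rangle}{\langle b_t^2\rangle^{1/2}}\le\mathcal P(\mu>\mu')^{1/2}+\frac{b(\mu'^2t)}{\langle b_t^2\rangle^{1/2}}.$$
The last term tends to $0$, because $\mathcal P$ has positive mass above $(\mu'+\mu_*)/2$. Letting $\mu'\uparrow\mu_*$ shows that $\langle Y_t^2\rangle\to0$. ∎

### D.2 The Return

**Lemma D.1 (Return).** *Suppose $\kappa^2\le1.001$. For each sufficiently small $\gamma$, with probability tending to one,*
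$$\|\bar f-\hat x\|\le\big(32(\kappa-1)+o_\gamma(1)\big)\sqrt s ,$$
*where $o_\gamma(1)$ tends to $0$ as $\gamma\to0$.*

*Proof.* Let $T=1.002L$. We write $\operatorname{avg}_t$ for the average over the window $[1.001L,T]$.

*Step 1: the deviation is much smaller than $1/\gamma$.* On $[0,0.998L]$, (D.1) gives $\|V^\circ\|\le C\gamma^{0.001}$. We may therefore take $K=0.1$ on this interval and $K=2$ afterwards. Then
$$\mathcal I(T)\le1.001\,(3.73\cdot0.998+15.7\cdot0.004)\,L<3.8L .$$
By (D.1), $J\le C\gamma^{-0.9}$ on $[0,T]$.

*Step 2: the mean features become equal.* Let $\beta_\infty=\gamma b(\tau_\infty)$. By Lemmas B.1(3) and B.2, $\beta_\infty=\gamma^{o_\gamma(1)}$. On the window, Lemma B.2 gives $\tau_\infty-\tau_p=o_\gamma(1)$ uniformly in $p$. Since $0\le b'\le b$, we get $\beta_p=(1+o_\gamma(1))\beta_\infty$. Now $\eta_p^*=\mu_p\beta_p$, and $\|\eta-\eta^*\|\le J$ is bounded independently of $s$. Hence, for large $s$,
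$$\|\mathbf 1-\eta/\beta_\infty\|\le(\kappa-1+o_\gamma(1))\sqrt s\quad\text{on the window}. \tag{D.2}$$

*Step 3: the summed residual is small on average.* Let $z(t)$ be any bounded measurable vector function. Pairing with a unit vector and using Lemma C.2 and Cauchy–Schwarz gives
$$\|\operatorname{avg}_tRz\|\le\kappa\sqrt{1002}\,\sup\|z\|\le32\sup\|z\|. \tag{D.3}$$
By (C.8),
$$R\mathbf 1=\dot{\bar v}/\beta_\infty+R(\mathbf 1-\eta/\beta_\infty).$$
The average of the first term is bounded independently of $s$, because $\|\bar v\|\le\kappa\sqrt T$. So (D.2) and (D.3) give
$$\|\operatorname{avg}_tR\mathbf 1\|\le(32(\kappa-1)+o_\gamma(1))\sqrt s. \tag{D.4}$$

*Step 4: the network is nearly additive at $\hat x$.* By (2.1), an entry of $U$ has zero derivative while it is negative. Hence $U_-=U(0)_-$ at all times, and $U\hat x=H\mathbf 1-U(0)_-\hat x$. Put
$$\varrho=\frac{\beta(0)^\top\hat x}{\beta^\top\hat x}\in(0,1].$$
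By Step 2, $\varrho\le\gamma^{0.95}$ on the window when $\gamma$ is small. This choice of $\varrho$ cancels the multiples of $\iota$ in the difference
$$U\hat x-(1-\varrho)H\mathbf 1=\varrho\,(H-\iota\eta^{*\top})\mathbf 1-N_0\hat x .$$
By Step 1, the right side has norm at most $C\gamma^{0.05}\sqrt s$. The vector $(1-\varrho)H\mathbf 1$ is nonnegative, so the same bound holds with $(U\hat x)_+$ in place of $U\hat x$. Multiply by $V^\top$, and use $\|V\|\le\kappa\sqrt T$ and $V^\top H\mathbf 1=\hat x-R\mathbf 1$. This gives
$$\|f_t(\hat x)-(1-\varrho)(\hat x-R\mathbf 1)\|\le C\gamma^{0.05}\sqrt{Ls}.$$
Average over the window, and apply (D.4) together with (D.3) for $z=\varrho\mathbf 1$. ∎

**Part (c).** Choose $t_1$ with $b(0)/b(t_1)\le\xi/4$. As $\kappa\downarrow1$, $Y_{t_1}$ tends to $1-b(0)/b(t_1)$, uniformly in $\mu$ and $\mathcal P$. We can therefore choose $\kappa>1$ such that, for every $\mathcal P$ on $[1,\kappa]$,
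$$\frac{\langle(Y_{t_1}-\mu)^2\rangle}{\langle\mu^2\rangle}\le\frac\xi2,\qquad\kappa^2\le1.001,\qquad32(\kappa-1)\le\frac\xi2 .$$
If $\mathcal P$ has no atom at $\mu_*$, part (b) gives $t_2>t_1$ with $\langle(Y_{t_2}-\mu)^2\rangle/\langle\mu^2\rangle\ge1-\xi/2$. For small $\gamma$, part (a) transfers these bounds to $\ell(t_1)$ and $\ell(t_2)$. Lemma D.1 gives the third inequality, since $\|\hat x\|\ge\sqrt s$. ∎

## E Additional Discussions

**What Is Not Proved about the Full Composition.** The first descent and the following ascent of the test loss are proved at individual times. The return is proved only for the time-averaged output, and only for a narrow band of signals. We do not prove that $\ell(t)$ itself becomes small at late times. Theorem 3.1(b) does not settle this, because $k\varepsilon\ge1$ when $k=s$.

**Scope of the Solution.** The guarantees for the trained network hold on bounded time intervals, and Theorem 3.1(b) holds on average over compositions of a given size. The scale $\gamma$ can be as small as a fixed small power of $1/s$, but the limit $\gamma\to0$ at fixed $s$ is not covered. Cluster noise enters only as an error term, so the effect of data diversity on the learning order is not captured.

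**Future Directions.** The proof controls the discontinuous gates through the inequality $v\le h$, which relies on zero initial output weights and on the absence of biases. Random output weights, biases and deeper networks would each need a replacement for it.
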